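\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}{\par\noindent{\it Proof.}\ }{\hfill$\Box$\par\medskip}

\def\E{\mathcal{E}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\dd{\mathrm{d}}
\def\s{\sigma}
\def\eps{\varepsilon}
\def\ra{\rightarrow}
\def\leqs{\leqslant}
\def\geqs{\geqslant}

\begin{document}

\title{\bf The Exact Regularity Threshold for Least-Squares Path Lifting at Uniformly Nondegenerate Corank-One Singularities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chitour, Ji and Tr\'elat used second-order conditions to bound the solutions of the path-lifting equation along $C^2$ paths ending at a critical value. We determine how far the regularity of the path can be lowered. We consider $C^2$ maps between Hilbert spaces with bounded second differential, whose Gramian has at most one small eigenvalue, and which satisfy a uniform second-order lower bound in the corresponding direction. The paths avoid critical values, except possibly at their end point. Let $\omega$ and $\Omega$ be concave moduli of continuity for the velocity of the path and for the second differential of the map. We prove that the solutions converge for all such maps and paths if and only if $\Omega(t)\log(\omega(t)/t)$ stays bounded as $t\ra0$. When this fails, we construct a map $\R^3\ra\R^2$ and a path for which every solution escapes to infinity. In particular, without further assumptions on the map, $C^{1,1}$ is the optimal class of paths, and admitting all $C^1$ paths requires exactly a log-H\"older second differential.
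\end{abstract}

\section{Introduction}\label{S1}

Global inversion theorems deduce the solvability of an equation $F(u)=y$ from bounds on the differential of $F$. Their common model is the following result \cite{ha,le,pl}.

\begin{theorem}[Hadamard-L\'evy]
A $C^1$ map $F$ between Banach spaces is a diffeomorphism provided that $\dd F|_u$ is invertible at every $u$ and $\|\dd F|_u^{-1}\|\leqs\beta(\|u\|)$, where $\beta$ is positive, continuous, non-decreasing and $\int_0^\infty\dd s/\beta(s)=\infty$.
\end{theorem}

One reaches $y$ by joining it to a known value of $F$ with a path $\gamma$ and lifting this path. If $F:X\ra Y$ acts between Hilbert spaces and $\dd F$ is only surjective, there are many lifts. The homotopy continuation method selects the one of least speed, by solving the \emph{path-lifting equation} (PLE)
\begin{align}\label{ple}
\dot u(s)=\dd F|_{u(s)}^*G(u(s))^{-1}\dot\gamma(s),\qquad F(u(0))=\gamma(0),
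\end{align}
where $G(u):=\dd F|_u\dd F|_u^*$ is the \emph{Gramian}. Applied to the endpoint map of a control system, this is a motion planning algorithm \cite{su93,ch06}.

The right-hand side of \eqref{ple} is in general unbounded near the singular points of $F$. Chitour, Ji and Tr\'elat \cite[Theorem 2.3]{cjt} found that second-order information can make up for this. Assuming that only one eigenvalue of $G$ can be small, together with upper and lower bounds on $\dd^2F$, they bound the solutions of the PLE along $C^2$ paths whose end point is the only critical value on them. Their proof differentiates $\dot\gamma$, although \eqref{ple} makes sense for any $C^1$ path. This raises the question of whether the second derivative of the path is really needed.

The simplest example suggests that it is not. For the standard fold
\begin{align}\label{fold}
F_0(x,y,w)=(x,\tfrac12y^2),
\end{align}
the solutions of the PLE are $(\gamma_1,\pm\sqrt{2\gamma_2},w(0))$, and they converge however rough $\gamma$ is. Only their length depends on the regularity of $\gamma$. This dependence is well understood: Glaeser's inequality \cite{gl} controls the square root of a non-negative $C^{1,1}$ function, while below $C^{1,1}$ a square root can have unbounded variation \cite[Example 4.4]{gg}. Lipschitz lifts over the orbit maps of compact group representations are obtained in \cite{pr}. In those problems the lifts are automatically bounded. A different effect is known in robotics: least-squares lifts of closed paths may drift along the fibers of $F$, because the distribution orthogonal to the fibers need not be integrable \cite{kh,sy}.

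We show that, near a singularity, this drift can become infinite in finite time even though the second-order bounds hold uniformly. We also find exactly when this can happen. We work under Assumptions (A)--(C) below, which are the hypotheses used in the proof of \cite[Theorem 2.3]{cjt} (see Remark \ref{r:hyp} for the precise relation). If $\dot\gamma$ has modulus of continuity $\omega$ and $\dd^2F$ has modulus of continuity $\Omega$, then the PLE is well posed up to the end point, for all such maps and all such paths avoiding critical values before their end, if and only if
\begin{align}\label{crit}
\limsup_{t\ra0^+}\ \Omega(t)\log\frac{\omega(t)}{t}<\infty .
\end{align}
Thus the $C^2$ assumption of \cite{cjt} can be weakened to $C^{1,1}$ and to no larger class $C^{1,\omega}$, even for $C^\infty$ maps from $\R^3$ to $\R^2$. On the other hand, a logarithmic amount of uniform continuity of $\dd^2F$ saves a whole derivative of the path. The sufficiency of \eqref{crit} is proved for infinite-dimensional targets as well, a setting proposed for future work in \cite{cjt}.

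Section \ref{S2} states the two halves of the criterion and describes the mechanism behind it. Section \ref{S3} contains the estimates on the least eigenvalue of the Gramian and on the flow of its switching function. The theorems are proved in Section \ref{S4}, and Section \ref{S5} draws the consequences for motion planning.

\section{Main Results}\label{S2}

\subsection{Notations and main theorems}

Let $X$, $Y$ be real Hilbert spaces and let $F:X\ra Y$ be of class $C^2$. We set
\[
\s(u):=\inf_{\|z\|=1}\|\dd F|_u^*z\|,\qquad \tilde S:=\{u\in X\mid\s(u)=0\},\qquad S:=F(\tilde S).
\]
Thus $\s(u)^2$ is the bottom of the spectrum of $G(u)$, $\tilde S$ is the singular set, and $S$ is the set of critical values. We use the following assumptions.
\begin{enumerate}
\item[\bf(A)] There is $\lambda_0>0$ such that, for every $u\in X$, the part of the spectrum of $G(u)$ in $[0,\lambda_0)$ is empty or consists of one simple eigenvalue.
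\item[\bf(B)] There is $C>0$ such that $\|\dd^2F|_u\|\leqs C$ for every $u\in X$.
\end{enumerate}
When $\s(u)^2<\lambda_0$, let $z(u)$ be a unit eigenvector of $G(u)$ for the eigenvalue $\s(u)^2$. It is unique up to sign. Let $\phi(u):=\dd F|_u^*z(u)$ be the associated \emph{switching function}, so that $\|\phi\|=\s$.
\begin{enumerate}
\item[\bf(C)] There are $K>0$ and $\delta_0\in(0,\sqrt{\lambda_0/2})$ such that
\begin{align}\label{C}
\big|\langle z(u),\dd^2F|_u(\phi(u),\phi(u))\rangle\big|\geqs K\|\phi(u)\|^2
\end{align}
whenever $0<\s(u)<\delta_0$.
\end{enumerate}

\begin{definition}
A $C^2$ map $F$ is \emph{admissible} if it satisfies (A), (B) and (C). A $C^1$ path $\gamma:[0,1]\ra Y$ is \emph{admissible} for $F$ if $\gamma(0)\in F(X)$ and $\gamma(s)\notin S$ for $s<1$. A \emph{least-squares lift} of $\gamma$ is a maximal solution of \eqref{ple} on an interval $[0,s_*)\subset[0,1)$.
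\end{definition}

\begin{remark}\label{r:hyp}
For $Y=\R^n$, (A) is Assumption (A) of \cite{cjt}. The inequality \eqref{C} is written there for every unit vector $z$. For $n\geqs2$ this cannot hold at a regular point, because $z\mapsto\langle z,\dd^2F(\dd F^*z,\dd F^*z)\rangle$ is odd and so vanishes somewhere on the sphere. The proof in \cite{cjt} uses the inequality only for the least eigenvector, and (C) retains this case. We require it only where $\s$ is small, but our counterexamples can be made to satisfy it at every regular point (Remark \ref{r:all}). Finally, \cite{cjt} imposes the second-order bounds only outside a ball. We exempt no ball, since we aim at convergence of the lifts and not only at boundedness.
\end{remark}

A \emph{modulus} is a concave non-decreasing function $\omega:(0,\infty)\ra(0,\infty)$; constants are allowed. For any modulus, $\omega(t)/t$ is non-increasing, and therefore
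\begin{align}\label{mod}
\omega(\ell)\min\{1,r/\ell\}\leqs\omega(r),\qquad r,\ell>0.
\end{align}
A $C^1$ path is of class $C^{1,\omega}$ if $\|\dot\gamma(s)-\dot\gamma(s')\|\leqs c\,\omega(|s-s'|)$ for some $c$ and all $s\neq s'$. A $C^2$ map is of class $C^{2,\Omega}$ if $\|\dd^2F|_u-\dd^2F|_{u'}\|\leqs c\,\Omega(\|u-u'\|)$ for some $c$ and all $u\neq u'$ in $X$. As usual, $C^{1,1}$ refers to $\omega(t)=t$.

\begin{theorem}\label{t1}
Let $\omega$, $\Omega$ be moduli for which \eqref{crit} fails.
\begin{itemize}
\item[(i)] There exist an admissible map $F:\R^3\ra\R^2$ of class $C^{2,\Omega}$ and an admissible path $\gamma(s)=(s,\varphi(s))$ of class $C^{1,\omega}$, smooth on $[0,1)$, such that every least-squares lift of $\gamma$ is defined on $[0,1)$ and satisfies $\|u(s)\|\ra\infty$ as $s\ra1$.
\item[(ii)] There is also such a pair with $F$ in addition of class $C^\infty$, for which the conclusion holds for all $u(0)$ in a nonempty open subset of the fiber $F^{-1}(\gamma(0))$.
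\end{itemize}
In both cases $F-F_0$ can be taken arbitrarily small in the uniform $C^2$ norm.
\end{theorem}

The next theorem shows that no such example exists for any other pair of moduli.

\begin{theorem}\label{t2}
Let $\omega$, $\Omega$ be moduli satisfying \eqref{crit}. Let $F:X\ra Y$ be an admissible map of class $C^{2,\Omega}$ and let $\gamma$ be an admissible path of class $C^{1,\omega}$. Then every least-squares lift of $\gamma$ is defined on $[0,1)$ and converges in $X$, as $s\ra1$, to a solution of $F(u)=\gamma(1)$.
\end{theorem}

\begin{remark}
For $\Omega\equiv1$, the class $C^{2,\Omega}$ contains all admissible maps, and \eqref{crit} says that $\omega(t)=O(t)$. For $\omega(t)=t^\alpha$ with $0\leqs\alpha<1$, it says that $\Omega(t)=O(1/\log(1/t))$. This threshold does not depend on $\alpha$, and $\alpha=0$ covers all $C^1$ paths. For a log-Lipschitz velocity the threshold is $\Omega(t)=O(1/\log\log(1/t))$.

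Both theorems concern the lifts computed by the PLE. The path in Theorem \ref{t1} does have other continuous lifts on $[0,1]$, for instance in the plane $w=0$.
\end{remark}

\subsection{Brief outlines of the proofs}

On $X\setminus\tilde S$ the right-hand side of \eqref{ple} is continuous, and locally Lipschitz in $u$, so solutions exist locally and are unique. A $C^1$ curve in $X\setminus\tilde S$ solves \eqref{ple} if and only if
\begin{align}\label{hor}
F\circ u=\gamma\quad\text{and}\quad\dot u\perp\ker\dd F|_u ,
\end{align}
and then $\|\dot u\|\leqs\|\dot\gamma\|/\s(u)$.

Let $F$ be admissible, and put $U:=\{\s<\delta_0\}$ and $U^*:=U\setminus\tilde S$. An isolated simple eigenvalue of a $C^1$ family of self-adjoint operators is $C^1$, and so is a local choice of its unit eigenvector. Hence $\s^2$ is $C^1$ on $U$, and $z$, $\phi$ are locally $C^1$ there. Define a self-adjoint operator $H(u)$ on $X$ by
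\[
\langle H\xi,\xi'\rangle=\langle z,\dd^2F(\xi,\xi')\rangle,
\]
and on $U^*$ set $v:=\phi/\s$ and $h:=\langle Hv,v\rangle$. Changing the sign of $z$ changes the sign of $h$. By (C) we can therefore fix the sign of $z$ on $U^*$ by requiring
\[
K\leqs h\leqs C .
\]
With this choice, $z$ and $\phi$ are $C^1$ on the whole of $U^*$. Splitting $\dot\gamma$ along $z$ and $z^\perp$, as in \cite{cjt}, we write the PLE in $U^*$ as
\begin{align}\label{split}
\dot u=\frac a\s\,v+b,\qquad a:=\langle\dot\gamma,z\rangle,\qquad\|b\|\leqs\frac{\|\dot\gamma\|}{\sqrt{\lambda_0}}.
\end{align}

The argument of \cite{cjt} shows that $a/\s$ is integrable. As the standard fold shows, this cannot be expected for rougher paths. We proceed as follows.
\begin{enumerate}
\item In a time $\ell$, a $C^{1,\omega}$ path can move $\s$ between $\ell$ and about $\sqrt{\ell\omega(\ell)}$. During this motion, a ripple of $F$ with wavelength $\ell$ and second derivative of size $\Omega(\ell)$ can multiply distances along the fibers by about $(\omega(\ell)/\ell)^{\Omega(\ell)/2}$. If this factor is unbounded, an oscillating path can advance the lift by one wavelength in a time much shorter than $\ell$. This gives Theorem \ref{t1}.
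\item For Theorem \ref{t2}, we remove the first term of \eqref{split} by sliding $u(s)$ along $-\phi$ to a lower level of $\s$. The level is low enough to have bounded variation in $s$ (Proposition \ref{p3}). Under \eqref{crit} it is also high enough for the sliding to have bounded distortion (Proposition \ref{p2}). The resulting curve has finite length.
\end{enumerate}

\section{Differentiation and Estimates of the Switching Function}\label{S3}

In this section $F$ is an admissible map of class $C^{2,\Omega}$ and $\gamma$ is an admissible path of class $C^{1,\omega}$. The moduli are arbitrary. The letter $c$ denotes positive constants that depend only on $F$, $\gamma$, the moduli and the constants in (A)--(C). For $u\in U$, let $\Pi(u)$ be the orthogonal projector of $X$ onto the closed subspace $\dd F|_u^*(z(u)^\perp)$. Since $z$ is an eigenvector of $G$, we have $\Pi\phi=0$.

The computations for $\s$ and $z$ in the first proposition are those of \cite[Section 3]{cjt}, carried out in an arbitrary direction.

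\begin{proposition}\label{p1}
On $U^*$ we have $\nabla\s=Hv$. On $U$, for any local $C^1$ choice of $z$,
\begin{align}\label{dphi}
\|\dd z\|\leqs c,\qquad\|\dd\phi-(I-\Pi)H\|\leqs c\,\s .
\end{align}
\end{proposition}
\begin{proof}
Write $T=\dd F|_u$ and $\lambda=\s^2$. Differentiating $Gz=\lambda z$ in a direction $\xi$ gives
\[
\dd^2F(\xi,\phi)+TH\xi+(G-\lambda)\,\dd z(\xi)=\dd\lambda(\xi)\,z .
\]
The component along $z$ is $\dd\lambda(\xi)=2\langle H\phi,\xi\rangle$, which is the first claim. Let $R$ and $R_0$ be the inverses of $G-\lambda$ and $G$ on $z^\perp$, extended by $Rz=R_0z=0$. Since $\dd z(\xi)\perp z$,
\[
\dd z(\xi)=-RTH\xi-R\,\dd^2F(\xi,\phi).
\]
The spectrum of $G=TT^*$ on $z^\perp$ lies in $[\lambda_0,\infty)$, and $\lambda\leqs\lambda_0/2$. The spectral theorem gives
\[
\|R\|\leqs\frac2{\lambda_0},\qquad\|RT\|=\|T^*R\|\leqs\frac2{\sqrt{\lambda_0}},\qquad\|T^*(R-R_0)T\|\leqs\frac{2\lambda}{\lambda_0}.
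\]
The bound on $\dd z$ follows. The bound on $\dd\phi$ follows from $\dd\phi(\xi)=H\xi+T^*\dd z(\xi)$ and $\Pi=T^*R_0T$.
\end{proof}

Let $\psi_t$ be the flow of the $C^1$ vector field $-\phi$ on $U^*$. Along a trajectory, $\frac{\dd}{\dd t}\s=-h\s$ and the speed is $\s\leqs-\frac1K\frac{\dd}{\dd t}\s$. Hence
\begin{align}\label{flow}
e^{-Ct}\leqs\frac{\s(\psi_tu)}{\s(u)}\leqs e^{-Kt},\qquad\mathrm{length}\big((\psi_{t'}u)_{t'\geqs t}\big)\leqs\frac{\s(\psi_tu)}K .
\end{align}
A trajectory defined on a bounded interval $[0,t_*)$ therefore has a limit in $U^*$. So $\psi_tu$ exists for all $t\geqs0$, and it converges to a point of $\tilde S$ as $t\ra\infty$.

\begin{proposition}\label{p2}
For all $u\in U^*$ and $t\geqs0$,
\begin{align}\label{dist}
\|\dd\psi_t|_u\|\leqs c\exp\Big(c\,\Omega(\s(u))\log\frac{\s(u)}{\s(\psi_tu)}\Big).
\end{align}
\end{proposition}
\begin{proof}
Let $u_\infty:=\lim_{t\ra\infty}\psi_tu$. By \eqref{dphi} and \eqref{flow}, $z(\psi_tu)$ converges to a unit vector $z_\infty$, and $\dd F|_{u_\infty}^*z_\infty=0$. Let $H_\infty$, $\Pi_\infty$ be the operators associated with $(u_\infty,z_\infty)$, and put
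\[
A:=(I-\Pi_\infty)H_\infty .
\]

\emph{Step 1: $\dd\phi$ is close to $A$ along the trajectory.} Consider a point $u'=\psi_tu$ and let $r=\s(u')$. Then $\|u'-u_\infty\|\leqs r/K$ and $\|z(u')-z_\infty\|\leqs cr$. By \eqref{mod}, $r+\Omega(r/K)\leqs c\,\Omega(r)$, so that
\[
\|H(u')-H_\infty\|\leqs c\,\Omega(r).
\]
Write $T$, $T_\infty$ for the differentials of $F$ at $u'$, $u_\infty$, and $\Pi=\Pi(u')$. By (B), $\|T-T_\infty\|\leqs cr$. A unit vector in the range of $\Pi$ has the form $T^*\zeta$ with $\|\zeta\|\leqs\lambda_0^{-1/2}$. It is within $cr$ of $T_\infty^*\zeta$, which is in the range of $\Pi_\infty$. Conversely, a unit vector in the range of $\Pi_\infty$ has the form $T^*_\infty\zeta$ with $\|\zeta\|\leqs\lambda_0^{-1/2}$. It is within $cr$ of $T^*\zeta$, which is within $r\|\zeta\|$ of the range of $\Pi$. Thus $(I-\Pi_\infty)\Pi$ and $(I-\Pi)\Pi_\infty$ have norm at most $cr$. Since $\Pi-\Pi_\infty=(I-\Pi_\infty)\Pi-\Pi_\infty(I-\Pi)$, we get $\|\Pi-\Pi_\infty\|\leqs cr$. With \eqref{dphi}, this yields
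\begin{align}\label{close}
\|\dd\phi|_{\psi_tu}-A\|\leqs c\,\Omega(\s(u)),\qquad t\geqs0 .
\end{align}

\emph{Step 2: the semigroup $e^{-tA}$ is bounded.} This step is modeled on the fact that the Polyak-\L ojasiewicz inequality forces a $C^2$ function to be Morse-Bott at its minima \cite{rb}. Let $N$ be the range of $I-\Pi_\infty$ and let $E\subset N$ be the closure of the range of $A$. On $N$, the bilinear forms of $A$ and $H_\infty$ agree. So $A|_N$ is a self-adjoint operator on $N$ with range in $E$. It therefore vanishes on $N\cap E^\perp$, and $B:=A|_E$ is a self-adjoint operator on $E$.

Near $u_\infty$, take the $C^1$ choice of $z$ that equals $z_\infty$ at $u_\infty$. By \eqref{dphi}, $\phi(u_\infty+\tau\xi)=\tau A\xi+o(\tau)$. If $A\xi\neq0$, then $u_\infty+\tau\xi\in U^*$ for small $\tau>0$. Applying \eqref{C} at these points and letting $\tau\ra0$, we obtain, by density,
\[
|\langle B\eta,\eta\rangle|\geqs K\|\eta\|^2,\qquad\eta\in E .
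\]
A quadratic form that takes both signs vanishes on some nonzero vector. Hence $B\geqs K$ or $B\leqs-K$.

Suppose that $B\leqs-K$. Then the quadratic form of $H_\infty$ is non-positive on $N$. Along the trajectory we have $\Pi v=0$, so Step 1 gives $\Pi_\infty v\ra0$ and $H\ra H_\infty$. It follows that $\limsup_{t\ra\infty}h(\psi_tu)\leqs0$, which contradicts $h\geqs K$. Thus $B\geqs K$. As $A^k=B^{k-1}A$ for $k\geqs1$,
\[
e^{-tA}=I+(e^{-tB}-I)B^{-1}A,\qquad\|e^{-tA}\|\leqs1+\frac CK,\qquad t\geqs0.
\]

\emph{Step 3: conclusion.} The vector $\xi(t)=\dd\psi_t|_u\xi_0$ solves $\dot\xi=-\dd\phi|_{\psi_tu}\xi$. By variation of constants, Step 2 and \eqref{close},
\[
\|\xi(t)\|\leqs c\|\xi_0\|+c\,\Omega(\s(u))\int_0^t\|\xi(t')\|\dd t' .
\]
Gr\"onwall's lemma gives $\|\dd\psi_t|_u\|\leqs c\exp(c\,\Omega(\s(u))t)$. Finally, \eqref{flow} gives $t\leqs K^{-1}\log(\s(u)/\s(\psi_tu))$.
\end{proof}

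The last estimate is a one-sided version of Glaeser's inequality \cite{gl} for the least eigenvalue along a lift. The classical inequality cannot be applied directly, because the derivative of $\s(u(s))^2$ is not known to have modulus $\omega$.

\begin{proposition}\label{p3}
Let $u$ be a least-squares lift of $\gamma$, and write $\s(s)=\s(u(s))$. If $u(s)\in U^*$ and $0<t\leqs s$, then
\begin{align}\label{glaeser}
\frac{\dd(\s^2)}{\dd s}(s)\leqs c\Big(\omega(t)+\frac{\s(s)^2}t\Big).
\end{align}
\end{proposition}
\begin{proof}
Put $m:=\omega(t)+\s(s)^2/t$. Since $\omega(t)\geqs\omega(1)t$, we have $\s(s)\leqs cm$. By \eqref{split} and Proposition \ref{p1}, at all times when the lift is in $U^*$,
\begin{align}\label{dsigma}
\dot\s=\frac{ah}\s+\langle Hv,b\rangle,\qquad\|b\|+|\langle Hv,b\rangle|\leqs c .
\end{align}
As $0<h\leqs C$, it suffices to show that $a(s)\leqs\Lambda m$ for a large constant $\Lambda$. The constants $c$ below do not depend on $\Lambda$.

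Suppose that $\alpha:=a(s)>\Lambda m$. Let $s'$ be the least number in $[s-t,s]$ such that $\s\leqs\s(s)$ and $a\geqs\alpha/2$ throughout $[s',s]$. On this interval $a/\s\geqs\Lambda/c$. For $\Lambda$ large, \eqref{split} and \eqref{dsigma} give
\begin{align}\label{mono}
\dot\s\geqs\frac{Ka}{2\s}>0,\qquad\|\dot u\|\leqs\frac{2a}\s\leqs\frac4K\dot\s\qquad\text{on }[s',s].
\end{align}
So this part of the lift has length at most $4\s(s)/K$. By \eqref{dphi},
\[
|a(s')-\alpha|\leqs c\,\omega(t)+c\,\s(s)\leqs cm<\alpha/2
\]
for $\Lambda$ large. We thus have $a(s')>\alpha/2$ and $\dot\s(s')>0$, and the minimality of $s'$ forces $s'=s-t$. Integrating \eqref{mono}, we find
\[
\s(s)^2\geqs\int_{s-t}^s2\s\dot\s\geqs\frac{K\alpha t}2>\frac{K\Lambda}2\,\s(s)^2 ,
\]
which is false for $\Lambda\geqs2/K$.
\end{proof}

\section{Proof of the Main Theorems}\label{S4}

\subsection{Proof of Theorem \ref{t1}}\label{S4.1}

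We first check that small perturbations of a fold are admissible. The generality of the statement will be used in Section \ref{S5}.

\begin{lemma}\label{l:adm}
Let $L:X\ra\R^{n-1}$ be a bounded linear surjection, let $e\in X$ be a vector not orthogonal to $\ker L$, and write $y=\langle e,u\rangle$. There is $\kappa_0>0$ with the following property. If $g:X\ra\R$ is $C^2$, $\kappa:=\sup\|\dd^2g\|\leqs\kappa_0$ and $\dd g=0$ at every point of $\{y=0\}$, then $F(u)=(Lu,\frac12y^2+g(u))$ is admissible and $\tilde S=\{y=0\}$.
\end{lemma}
\begin{proof}
Here the constants in $O(\cdot)$ depend only on $L$ and $e$. Let $Q$ be the orthogonal projector onto $\ker L$ and $e_0:=Qe\neq0$. The gradient of the last component of $F$ has the form $y(e+e')$ with $e'=O(\kappa)$. For small $\kappa$ its image under $Q$ vanishes only for $y=0$, so $\tilde S=\{y=0\}$. Assumption (B) is clear. Assumption (A) follows from the min-max principle, since $\dd F^*(z',0)=L^*z'$ and $L^*$ is injective.

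Let $\s>0$ be small and write $z=(z',z_n)$, $v=\phi/\s$. The relations $\dd F(v)=\s z$ and $\dd F^*z=\s v$ give
\[
Lv=\s z',\qquad\s v=L^*z'+z_ny(e+e').
\]
The first shows that $v-Qv=O(\s)$. Applying $Q$ to the second gives $\s Qv=z_ny(e_0+Qe')$. Hence $v=\pm e_0/\|e_0\|+O(\kappa+\s)$ and $z_ny=O(\s)$. Then $L^*z'=O(\s)$, so $|z_n|=1+O(\s)$. Therefore
\[
|\langle z,\dd^2F(v,v)\rangle|=|z_n|\,\big|\langle e,v\rangle^2+\dd^2g(v,v)\big|=\|e_0\|^2+O(\kappa+\s),
\]
which proves (C).
\end{proof}

The next lemma supplies the basic motion in rescaled variables. Its point is that $W$ advances by $2\pi-2p$ during a period $2p$, which can be as short as we please.

\begin{lemma}\label{l:ratchet}
For every $p\in(0,1)$ there are smooth functions $W,q:\R\ra\R$, constant near each point of $p\Z$, such that $W(0)=q(0)=0$, $W$ is non-decreasing, $W(\tau+p)=W(\tau)+\pi-p$, $q$ is non-negative and $2p$-periodic, and
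\begin{align}\label{ratchet}
W'(\tau)=q'(\tau)\sin(W(\tau)+\tau).
\end{align}
\end{lemma}
\begin{proof}
On $[0,p]$ take any smooth non-decreasing $W$ equal to $0$ near $0$ and to $\pi-p$ near $p$. Extend it by the stated relation. The function $\sin(W(\tau)+\tau)$ is positive on $(0,p)$ and changes sign under translation by $p$. Near its zeros, $W'$ vanishes identically. Hence $W'/\sin(W+\tau)$, extended by zero, is smooth, is non-negative on $[0,p]$, and changes sign under translation by $p$. Let $q$ be its primitive vanishing at $0$.
\end{proof}

Assume now that \eqref{crit} fails. Multiplying the moduli by constants, we may suppose that $\omega(1)=\Omega(1)=1$. Fix a small number $\eta\in(0,1)$.

\medskip
\emph{Step 1: data that do not depend on the scales.} For $k\geqs1$ let $J_k:=[1-2^{1-k},1-2^{-k}]$, and let $J_k^-$, $J_k^+$ be its left and right halves. Choose smooth functions with values in $[0,1]$ as follows.
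\begin{itemize}
\item $\beta_k$ is supported in the interior of $J_k^-$ and equals $1$ on an interval $[x_k,x_k+p_k]$, with $0<p_k<1/2$.
\item $\nu_k$ is defined on $J_k^+$, and equals $0$ near its left end and $1$ near its right end.
\item $\chi$ is even, vanishes on $[-\frac12,\frac12]$, and equals $1$ on $[1,\infty)$.
\item In case (i), $\theta\equiv1$. In case (ii), $\theta=0$ on $(-\infty,-1]$ and $\theta=1$ on $[0,\infty)$.
\end{itemize}
Let $W_k$, $q_k$ be given by Lemma \ref{l:ratchet} for $p=p_k$.

\medskip
\emph{Step 2: the map.} Let $(\ell_k)$ be a decreasing sequence of positive numbers with
\begin{align}\label{small}
\ell_k\leqs4^{-k},\qquad\sup|\beta_k^{(j)}|\leqs\ell_k^{-j}\quad(j=1,2,3).
\end{align}
One more condition will be imposed in Step 4. Put
\[
\eps_k:=\eta\,2^{-k}\Omega(\ell_k),\quad N_k:=\Big\lfloor\frac1{2\ell_k}\Big\rfloor,\quad w_1:=0,\quad w_{k+1}:=w_k+2N_k\ell_k(\pi-p_k).
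\]
Since $\frac12\leqs2N_k\ell_k\leqs1$, we have $w_{k+1}\geqs w_k+1$. Define
\begin{align}\label{gk}
g_k(x,y,w):=\eps_k\ell_k^2\,\beta_k(x)\,\chi\Big(\frac y{\ell_k}\Big)\theta(w-w_k)\Big(1-\cos\frac{(w-w_k)+(x-x_k)}{\ell_k}\Big),
\end{align}
and set
\[
g:=\sum_{k\geqs1}g_k,\qquad f:=\tfrac12y^2+g,\qquad F:=(x,f).
\]
By \eqref{small}, there is $c_0$, depending only on $\chi$ and $\theta$, such that
\begin{align}\label{dg}
\|\dd^jg_k\|\leqs c_0\,\eps_k\ell_k^{2-j},\qquad j=0,1,2,3 .
\end{align}
So the series converges in $C^2$, and $\|\dd^jg\|\leqs c_0\eta$ for $j\leqs2$. For $r=\|u-u'\|>0$, \eqref{dg} and \eqref{mod} give
\[
\|\dd^2g_k|_u-\dd^2g_k|_{u'}\|\leqs2c_0\eps_k\min\{1,r/\ell_k\}\leqs2c_0\eta\,2^{-k}\,\Omega(r).
\]
Hence $F$ is of class $C^{2,\Omega}$. In case (ii), $g_k$ vanishes for $w\leqs k-2$, so the sum is locally finite and $F$ is $C^\infty$.

Both $g$ and $\dd g$ vanish on $\{y=0\}$. For small $\eta$, Lemma \ref{l:adm} shows that $F$ is admissible and $S=\R\times\{0\}$. We also take $c_0\eta\leqs\frac12$. Then, as $g\geqs0$,
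\begin{align}\label{fbounds}
\tfrac12y^2\leqs f\leqs y^2,\qquad\|\nabla f-(0,y,0)\|\leqs c_0\eta|y|\leqs\tfrac12|y| .
\end{align}

\medskip
\emph{Step 3: an escaping lift.} We define a curve $\bar u(s)=(s,\bar y(s),\bar w(s))$, $0\leqs s<1$, and take its image as the path. On $I_k:=[x_k,x_k+2N_k\ell_kp_k]$, where $\beta_k=1$, put
\begin{align}\label{ubar}
\bar y(s):=\ell_k\exp\frac{q_k(\tau)}{\eps_k},\qquad\bar w(s):=w_k+\ell_kW_k(\tau),\qquad\tau:=\frac{s-x_k}{\ell_k}.
\end{align}
The pair $(\bar y,\bar w)$ equals $(\ell_k,w_k)$ near the left end of $I_k$ and $(\ell_k,w_{k+1})$ near the right end. We extend it by these constant values to the rest of $J_k^-$. On $J_k^+$ put
\[
\bar y:=\big(\ell_k^2+(\ell_{k+1}^2-\ell_k^2)\nu_k\big)^{1/2},\qquad\bar w:=w_{k+1}.
\]
Then $\bar u$ is smooth on $[0,1)$, $\bar y>0$, and $\bar w(s)\ra+\infty$ as $s\ra1$. Let
\[
\varphi(s):=f(\bar u(s))>0,\qquad\gamma(s):=(s,\varphi(s)).
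\]
The function $\varphi$ is smooth on $[0,1)$ and constant near the ends of each $J_k$.

At a regular point, $\ker\dd F$ is spanned by $(0,f_w,-f_y)$. By \eqref{hor}, $\bar u$ solves the PLE provided that
\begin{align}\label{horbar}
\dot{\bar y}\,f_w(\bar u)=\dot{\bar w}\,f_y(\bar u).
\end{align}
On $J_k^-\setminus I_k$, both $\dot{\bar y}$ and $\dot{\bar w}$ vanish. On $J_k^+$, both $f_w$ and $\dot{\bar w}$ vanish. On $I_k$ we have $\bar y\geqs\ell_k$ and $\bar w\geqs w_k$, so the cutoffs in \eqref{gk} equal $1$ and have zero derivative. There
\[
f_y=\bar y,\qquad f_w=\eps_k\ell_k\sin(W_k+\tau),\qquad\dot{\bar y}=\frac{\bar y\,q_k'}{\eps_k\ell_k},\qquad\dot{\bar w}=W_k',
\]
and \eqref{horbar} is exactly \eqref{ratchet}.

\medskip
\emph{Step 4: the choice of scales and the regularity of the path.} We claim that there are numbers $D_k$, depending only on the data of Step 1, such that
\begin{align}\label{phik}
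|\varphi^{(j)}|\leqs\ell_k^{2-j}e^{D_k/\eps_k}\quad\text{on }J_k,\qquad j=0,1,2 .
\end{align}
Indeed, on $I_k$,
\[
\varphi=\ell_k^2\Big[\tfrac12e^{2q_k(\tau)/\eps_k}+\eps_k\big(1-\cos(W_k(\tau)+\tau)\big)\Big].
\]
The functions $q_k$ and $W_k'$ are smooth and periodic, and $\eps_k\leqs1$. So the bracket and its first two derivatives in $\tau$ are bounded by $\eps_k^{-2}e^{2\max q_k/\eps_k}$ times a constant depending only on $q_k$ and $W_k$. This gives \eqref{phik} on $I_k$. On $J_k^-\setminus I_k$ the claim follows from \eqref{dg}, since $\bar y=\ell_k$ and $\bar w$ is locally constant. On $J_k^+$ it follows from $\varphi=\bar y^2/2$ and $\ell_{k+1}\leqs\ell_k\leqs1$.

The numbers $D_k$ do not depend on the scales. Since \eqref{crit} fails, we can choose a decreasing sequence $(\ell_k)$ satisfying \eqref{small} and
\[
\Omega(\ell_k)\log\frac{\omega(\ell_k)}{\ell_k}\geqs\frac{2^kD_k}\eta+k\log2 .
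\]
As $\Omega(\ell_k)\leqs1$, this implies $e^{D_k/\eps_k}\leqs2^{-k}\omega(\ell_k)/\ell_k$. Thus, on $J_k$,
\[
0<\varphi\leqs2^{-k}\ell_k\omega(\ell_k)\leqs8^{-k},\qquad|\varphi'|\leqs2^{-k}\omega(\ell_k),\qquad|\varphi''|\leqs2^{-k}\frac{\omega(\ell_k)}{\ell_k}.
\]
The function equal to $\varphi'$ on $J_k$ and to zero elsewhere is smooth. By \eqref{mod}, its increments over a distance $r$ are at most $2^{1-k}\omega(r)$. These functions form a uniformly convergent series with sum $\varphi'$. Hence $\varphi$ extends to a function of class $C^{1,\omega}$ on $[0,1]$, with $\varphi(1)=\varphi'(1)=0$. The path $\gamma$ is admissible because $\varphi>0$ on $[0,1)$.

\medskip
\emph{Step 5: the other lifts.} Let $u(s)=(s,y(s),w(s))$ be any least-squares lift of $\gamma$. By \eqref{fbounds}, $\varphi\leqs y^2\leqs2\varphi\leqs\frac14$. Along the lift we therefore have
\[
\det G=f_y^2+f_w^2\geqs\varphi/4,\qquad\operatorname{tr}G=1+\|\nabla f\|^2\leqs2,
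\]
so $\s^2\geqs\varphi/8$. It follows that the lift is defined on all of $[0,1)$.

Since $f$ is even in $y$, we may assume that $y>0$. There $f_y>0$, so $y(s)$ is determined by $s$ and $w(s)$. By uniqueness, two solutions of the PLE over $\gamma$ with $y>0$, defined on the same interval, coincide as soon as their $w$-coordinates agree at one time. In particular, $w(0)>0$ implies $w(s)>\bar w(s)$ for all $s$, and then $w(s)\ra+\infty$. This proves (ii).

In case (i), $f$ is $2\pi\ell_k$-periodic in $w$ on the slab $\{x\in J_k\}$. The curves $\bar u+(0,0,2\pi j\ell_k)$, $j\in\Z$, therefore solve the PLE on $J_k$. So $w-\bar w$ cannot cross a point of $2\pi\ell_k\Z$ during $J_k$, and its oscillation on $J_k$ is at most $2\pi\ell_k$. As $\sum\ell_k<\infty$, the difference $w-\bar w$ is bounded on $[0,1)$. Hence $w(s)\ra+\infty$ for every lift, which proves (i).\hfill$\Box$

\begin{remark}\label{r:all}
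If closeness to $F_0$ is not required, the examples can be modified so that \eqref{C} holds at every regular point, for every unit eigenvector $z$ of the least eigenvalue.
\end{remark}
\begin{proof}
Let $m(y)\geqs\max\{1,|y|\}$ be smooth, constant on $[-1,1]$, and equal to $|y|$ for large $|y|$. The function $P(t,y):=t\sqrt{t^2+m(y)^2}$ has bounded second and third derivatives, with $P_t\geqs m$ and $P_y=O(m)$. For a large number $M$, replace the first component of $F$ by $F_1:=P(Mx,y)$, and that of $\gamma$ by $P(Ms,0)$. The constants in $O(\cdot)$ are independent of $M$ and $\eta$.

We have $\partial_xF_1\geqs Mm$ and $\partial_yF_1=O(m)$. So (A), (B), the singular set, the critical values and the regularity classes are preserved. The lifts are unchanged, because they stay in $\{|y|\leqs\frac12\}$, where $F_1$ is a diffeomorphic function of $x$ alone.

At a regular point, write $z=(z_1,z_2)$ and $v=\dd F^*z/\s=(v_x,v_y,v_w)$. We have $\s\leqs\|\nabla f\|\leqs2|y|$ and $\langle\nabla F_1,v\rangle=\s z_1$. This gives $v_x=O(1/M)$, and hence $\dd^2F_1(v,v)=O(1)$. By \eqref{fbounds}, the $x$-component of
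\[
\s v=z_1\nabla F_1+z_2\nabla f
\]
gives $z_1\partial_xF_1=O(\eta+1/M)|y|$. Thus $z_1=O(1/M)$ and $z_1\nabla F_1=O(\eta+1/M)|y|$. The same identity now shows that $v=(0,\pm1,0)+O(\eta+1/M)$. Therefore $|\langle z,\dd^2F(v,v)\rangle|=1+O(\eta+1/M)$.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}

Let $u:[0,s_*)\ra X\setminus\tilde S$ be a least-squares lift. It is enough to prove that $u(s)$ has a limit $u_*$ as $s\ra s_*$. Indeed, we then have $F(u_*)=\gamma(s_*)$. If $s_*<1$, the point $u_*$ is regular because $\gamma$ is admissible, and the solution extends beyond $s_*$, contrary to maximality.

Fix $0<\delta<\min\{\delta_0,s_*\}$. Multiplying $\omega$ by a constant affects neither \eqref{crit} nor the class $C^{1,\omega}$, so we may assume that $\int_0^\delta\omega=\delta^2$. For $0<r\leqs\delta$, define $\rho(r)$ by
\begin{align}\label{rho}
\int_0^{\rho(r)}\omega(t)\,\dd t=r^2 .
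\end{align}
The function $\rho$ is $C^1$ and increasing, with $\rho(0^+)=0$ and $\rho(\delta)=\delta$. By \eqref{mod}, $\int_0^r\omega\geqs(r/\delta)^2\int_0^\delta\omega=r^2$, so $\rho(r)\leqs r$. Consequently
\begin{align}\label{ratio}
r^2\leqs\rho(r)\,\omega(\rho(r)),\qquad\frac r{\rho(r)}\leqs\frac{\omega(r)}r .
\end{align}
From now on $s\in[\delta,s_*)$, and we put $\varrho(s):=\rho(\min\{\s(s),\delta\})$.

\medskip
\emph{Step 1: $\varrho$ has bounded variation.} The function $\varrho$ is locally Lipschitz, and $\dot\varrho=0$ almost everywhere on $\{\s\geqs\delta\}$. Where $\s<\delta$, we differentiate \eqref{rho} and apply Proposition \ref{p3} with $t=\varrho(s)\leqs\delta\leqs s$. By \eqref{ratio},
\[
\omega(\varrho)\,\dot\varrho=\frac{\dd(\s^2)}{\dd s}\leqs c\Big(\omega(\varrho)+\frac{\s^2}\varrho\Big)\leqs2c\,\omega(\varrho).
\]
Thus $\dot\varrho\leqs2c$, and so $|\dot\varrho|\leqs4c-\dot\varrho$, almost everywhere. As $0<\varrho\leqs\delta$, we obtain
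\begin{align}\label{bv}
\int_\delta^{s_*}|\dot\varrho|\,\dd s<\infty .
\end{align}

\emph{Step 2: an auxiliary curve of finite length.} If $\s(s)\geqs\delta$, let $\tilde u(s):=u(s)$. If $\s(s)<\delta$, let
\[
\tilde u(s):=\psi_{t(s)}u(s),\qquad\text{where $t(s)\geqs0$ is defined by }\s(\tilde u(s))=\varrho(s).
\]
The derivative of $\s$ along the flow is $-h\s\neq0$. By the implicit function theorem, the time needed to reach a given level of $\s$ is a $C^1$ function of the initial point and of the level. Since $\rho(\delta)=\delta<\delta_0$, the curve $\tilde u$ is locally Lipschitz, and it is $C^1$ on $\{\s<\delta\}$.

Almost everywhere on $\{\s\geqs\delta\}$ we have $\|\dot{\tilde u}\|=\|\dot u\|\leqs\|\dot\gamma\|/\delta$. On $\{\s<\delta\}$ we use \eqref{split} and the identity $\dd\psi_t|_u\phi(u)=\phi(\psi_tu)$. They give
\[
\dot{\tilde u}=\dd\psi_{t(s)}|_u\,b+\mu\,v(\tilde u)
\]
for a scalar $\mu=\mu(s)$. To find $\mu$, we differentiate $\s(\tilde u)=\varrho$:
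\[
\dot\varrho=\big\langle\nabla\s(\tilde u),\dd\psi_{t(s)}|_u\,b\big\rangle+\mu\,h(\tilde u).
\]
Since $\|\nabla\s\|\leqs C$ and $h\geqs K$, it follows that
\begin{align}\label{speed}
\|\dot{\tilde u}\|\leqs\Big(1+\frac CK\Big)\|\dd\psi_{t(s)}|_u\|\,\|b\|+\frac{|\dot\varrho|}K .
\end{align}
By Proposition \ref{p2} and \eqref{ratio},
\[
\|\dd\psi_{t(s)}|_u\|\leqs c\exp\Big(c\sup_{0<r\leqs\delta}\Omega(r)\log\frac{\omega(r)}r\Big),
\]
and the right-hand side is finite by \eqref{crit}. In view of \eqref{bv} and \eqref{speed}, $\tilde u$ has finite length on $[\delta,s_*)$. In particular it converges as $s\ra s_*$.

\medskip
\emph{Step 3: convergence of the lift.} By \eqref{bv}, $\varrho$ has a limit at $s_*$. If this limit is positive, then $\s\geqs\varrho$ is bounded below near $s_*$, so $\dot u$ is bounded there and $u$ converges. If it is zero, then $\s(s)\ra0$ by \eqref{rho}. In that case \eqref{flow} gives $\|u(s)-\tilde u(s)\|\leqs\s(s)/K\ra0$, and $u$ has the same limit as $\tilde u$.\hfill$\Box$

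\section{Application and Conclusion}\label{S5}

Consider a control system on $\R^n$ with a fixed initial state, whose endpoint map $\E:L^2([0,T],\R^m)\ra\R^n$ is defined everywhere. The continuation method looks for a control reaching $\gamma(1)$ by solving \eqref{ple} with $F=\E$. Theorem \ref{t2} has the following immediate consequence, to be compared with \cite[Corollary 5.1]{cjt}.

\begin{corollary}
Assume that $\E$ is admissible, and let $\gamma$ be an admissible path. Suppose that $\gamma$ is $C^{1,1}$, or that $\E$ is of class $C^{2,\Omega}$ with $\Omega(t)=O(1/\log(1/t))$ as $t\ra0$. Then, from every initial control reaching $\gamma(0)$, the solution of the PLE converges in $L^2$ to a control reaching $\gamma(1)$.
\end{corollary}

The second alternative holds, for example, if $\E$ also has a bounded third differential. In the other direction, the blow-up of Theorem \ref{t1} occurs for endpoint maps of time-dependent systems.

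\begin{corollary}\label{c2}
Let $\omega$, $\Omega$ be moduli for which \eqref{crit} fails. There is a smooth time-dependent control-affine system on $\R^4$ with three controls, whose endpoint map is admissible and of class $C^{2,\Omega}$, and an admissible path of class $C^{1,\omega}$ ending at a reachable point, along which a solution of the PLE tends to infinity in $L^2$.
\end{corollary}
\begin{proof}
Take $f$, $\varphi$, $\bar y$, $\bar w$ from case (ii) in Section \ref{S4.1}. For $j=0,1,2$, let $b_j$ be a smooth function supported in $(j,j+1)$ with $\int b_j^2=1$. On the time interval $[0,3]$, consider the system
\[
\dot x_1=b_0u_1,\qquad\dot x_2=(b_0+b_2)u_2,\qquad\dot x_3=(b_0+b_2)u_3,\qquad\dot x_4=b_1^2\,f(x_1,x_2,x_3),
\]
starting at the origin. The five linear forms
\[
x=\int b_0u_1,\quad y=\int b_0u_2,\quad w=\int b_0u_3,\quad y'=\int b_2u_2,\quad w'=\int b_2u_3
\]
are orthonormal on $L^2([0,3],\R^3)$, and
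\[
\E(u)=\big(x,\ y+y',\ w+w',\ f(x,y,w)\big).
\]
This map is of class $C^{2,\Omega}$. By Lemma \ref{l:adm} it is admissible, and its set of critical values is $\R^3\times\{0\}$. The controls
\[
u(s)=\big(s\,b_0,\ \bar y(s)(b_0-b_2),\ \bar w(s)(b_0-b_2)\big)
\]
lift the admissible path $(s,0,0,\varphi(s))$, and their norm tends to infinity. Let $\xi\in\ker\dd\E|_{u(s)}$. Then $x(\xi)=0$, $y'(\xi)=-y(\xi)$, $w'(\xi)=-w(\xi)$ and $f_y\,y(\xi)+f_w\,w(\xi)=0$. By \eqref{horbar},
\[
\langle\partial_su,\xi\rangle=2\big(\dot{\bar y}\,y(\xi)+\dot{\bar w}\,w(\xi)\big)=0 .
\]
So $u$ solves the PLE, by \eqref{hor}.
\end{proof}

To summarize, under (A)--(C) the success of the continuation method at a critical value depends jointly on the regularity of the path and on the uniform continuity of the second differential. Condition \eqref{crit} is the exact trade-off between the two. We leave two questions open.
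\begin{enumerate}
\item The system in Corollary \ref{c2} uses its time dependence to store the variable $w$ at an intermediate time. We do not know whether the same blow-up occurs for an autonomous system with admissible endpoint map.
\item For singularities of higher order, modeled on $(x,y^k)$, one may ask for the corresponding trade-off between the moduli of $\gamma^{(k-1)}$ and $\dd^kF$.
\end{enumerate}

\end{document}
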